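# Superlinear Lower Bounds on the Running Time of Johnson–Lindenstrauss Transforms and Restricted Isometries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that Johnson–Lindenstrauss (JL) transforms and restricted isometries cannot in general be applied in linear time by linear circuits with bounded coefficients, whatever their depth and memory. Earlier superlinear bounds in this model required the circuit to output a large multiple of the embedding. We 1) show that a well-conditioned map with singular values of order one, computed by $O(n)$ bounded gates, is close to a matrix with $O(1)$ entries per row, 2) deduce $\Omega(n\log\log n)$ lower bounds for optimal JL transforms with $\Theta(n)$ rows and for the normalized Fourier transform, and 3) prove an $\Omega(n\log m)$ bound for optimal JL transforms with $m$ rows, for circuits with arbitrary coefficients and bounded average sensitivity to rounding. The last bound is tight when $m$ lies between $\log^2 n$ and a small power of $n$.

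## 1 Introduction

A JL transform is a random linear map from $\mathbb R^n$ to $\mathbb R^m$ which preserves the squared norm of each fixed vector up to a factor $1\pm\varepsilon$, except with probability $\delta$ [12]. When it is smaller than $n$, the optimal number of rows is of order $m_*=\varepsilon^{-2}\ln(1/\delta)$ [11]. The optimal running time is much less well understood. Fandina, Høgsgaard and Larsen [8] pointed out that no lower bound excludes time $O(n)$.

We prove two lower bounds which exclude it. Both concern linear circuits of any depth and with any amount of memory.

- If the coefficients are bounded, the circuit has size $\Omega(\min\{n,m_*\}\log\log n)$. This is $\Omega(n\log\log n)$ when $m_*$ is proportional to $n$.
- If the coefficients are arbitrary, but the average wire amplifies a relative error by at most a constant, the circuit has size $\Omega(n\log m_*)$. This holds for all $m_*\ge\ln^2n$, and we match it for $m_*\le n^{1/7}$.

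We do not determine the optimal order in the first model, and we prove no size bound for circuits which satisfy neither condition.

**Motivation.** Random projections are used in nearest neighbour search, sketched regression, random features and sparse recovery. A linear-time projection would cost no more than reading the data. Over finite fields, good error-correcting codes can be encoded in linear time [22], so one might expect a Euclidean analogue.

The same question arises when a dense layer of a neural network is replaced by a deep product of sparse layers. Our first theorem shows that with $O(n)$ bounded weights, no choice of depth or skip connections gives an orthogonal layer which mixes all coordinates evenly.

**Related work.** Five lines of work are relevant.

**Fast transforms.** Ailon and Chazelle [3] introduced JL transforms based on the fast Fourier transform. Ailon and Liberty [4] obtained time $O(n\log m)$ for $m\le n^{1/2-\gamma}$, and Kac's walk was analysed in [10]. Fast restricted isometries were constructed in [5, 20], and the number of sampled Fourier rows was recently reduced in [6]. These are upper bounds. The order $n\log m$ in our matching construction is that of [4]. We include a construction only to verify its sensitivity.

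**Lower bounds for sparse matrices.** Nelson and Nguyễn [19] bound from below the number of nonzero entries per column of JL matrices and restricted isometries. This limits direct multiplication. In contrast, a small circuit can compute a dense matrix.

**Lower bounds for bounded coefficients.** Morgenstern [18] proved an $\Omega(n\log n)$ bound for the unnormalized Fourier matrix by tracking determinants. The closest work to ours is [8]. It shows that computing $\lambda A$, for a JL matrix $A$ with $\Theta(m_*)$ rows, takes $\Omega(m_*\log\lambda)$ bounded gates. Both arguments charge the circuit for making volumes large. They give nothing superlinear for $\lambda=1$ or for an orthogonal matrix. Our bound is smaller than that of [8] when $\lambda$ is large, but it holds for every $\lambda\ge1$.

**Lower bounds for well-conditioned algorithms.** Ailon [1, 2] raised the problem of the normalized Fourier transform. Using an entropy potential, he proved an $\Omega(n\log n/K)$ bound for in-place algorithms whose intermediate maps have condition number at most $K$. Our second bound follows this idea. It needs only an average over individual wires, allows unlimited memory, and covers maps with $m\ll n$ rows. Our first bound assumes nothing about conditioning. To our knowledge, it is the first superlinear bound for the normalized Fourier transform under bounded coefficients alone.

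**Tools from other areas.** Counting small singular values by means of a determinant is the device behind Lück's approximation theorem [17]. Polynomial approximation of the inverse of a sparse matrix is classical [7]. The nonlinear map in Lemma B.5 is a truncated dyadic variant of the quasi-linear maps of Kalton and Peck [14] and Kalton [13]. Coefficient sensitivity is a standard notion for state-space realizations [9].

**Outline of the paper.** Section 2 states the problem. Section 3 reduces it to approximation by sparse matrices. Section 4 contains the lower bounds, and Section 5 works through an example. The matching construction is in Appendix A and the remaining proofs are in Appendix B.

## 2 Problem formulation

**Notation and terminology.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. A vector is $s$-sparse if it has at most $s$ nonzero entries. The symbols $c,C,n_0$ denote positive absolute constants.

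A *linear circuit* $\mathcal C$ is an ordered list of nodes. The first $n$ nodes are inputs and hold $z_i=x_i$. Every other node $v$ is a gate. It has at most two incoming wires from earlier nodes and holds
$$z_v=\sum_{e:\,u\to v}c_ez_u,\qquad c_e\in\mathbb R .$$
A list of $m$ nodes is designated as the output. The *size* $L(\mathcal C)$ is the number of nodes. In state-space form,
$$z=Wz+Ex,\qquad y=Pz, \tag{1}$$
where $W$ is strictly lower triangular, $E$ inserts the inputs and $P$ selects the outputs. With $R=I-W$, the circuit computes
$$A=PR^{-1}E,\qquad\text{and}\qquad \det R=1. \tag{2}$$

### 2.1 The problem of linear-time dimension reduction

A random $m\times n$ matrix $\mathbf A$ is an *$(\varepsilon,\delta)$-JL transform* if, for every $x\in\mathbb R^n$,
$$\mathbf P\big(\,\big|\|\mathbf Ax\|^2-\|x\|^2\big|>\varepsilon\|x\|^2\big)\le\delta .$$

**Assumption 2.1 (Embedding).** $\mathbf A$ is an $(\varepsilon,\delta)$-JL transform with $m\le n/2$, $0<\varepsilon\le1/8$, $0<\delta\le n^{-3}$ and $n\ge n_0$.

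Some condition on $\delta$ is needed. For constant $\delta$, hashing the coordinates with random signs gives $O(\varepsilon^{-2})$ rows in time $O(n)$; see [15].

The circuit may depend arbitrarily on the realization of $\mathbf A$, and the cost of finding it is not counted. We consider two alternative conditions on it.

**Assumption 2.2 (Bounded coefficients).** Every wire has $|c_e|\le1$.

For the second condition, define
$$\kappa_e=\Big\|c_e\frac{\partial A}{\partial c_e}\Big\|,\qquad \operatorname{sens}(\mathcal C)=\sum_e\kappa_e .$$
A relative error $\theta$ on the wire $e$ changes the output by at most $|\theta|\kappa_e\|x\|$, with equality for some $x$.

**Assumption 2.3 (Bounded average sensitivity).** For a fixed constant $K$, $\operatorname{sens}(\mathcal C)\le K\,L(\mathcal C)$.

**Problem 2.1 (Linear-time embedding).** Whenever the parameters in Assumption 2.1 admit a JL transform, do they admit one that is computed by circuits of size $O(n)$?

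**Remark 2.1.** Assumption 2.2 is the model of [8, 18]. A coefficient of modulus $M>1$ can be simulated with $O(\log 2M)$ gates by repeated doubling. Complex coefficients cost another constant factor. A circuit for $\lambda A$ with $\lambda\ge1$ becomes a circuit for $A$ after $m$ more gates.

### 2.2 Relationship between Problem 2.1 and restricted isometries

We call $A$ an *$s$-restricted isometry* if
$$\tfrac34\|x\|^2\le\|Ax\|^2\le\tfrac54\|x\|^2\quad\text{for all $s$-sparse }x .$$
The next lemma turns Problem 2.1 into a question about one deterministic matrix. Its first part is a standard net argument. Its second part uses a Gaussian test vector, as in [8].

**Lemma 2.1.** Under Assumption 2.1, both of the following hold with probability at least $0.98$:

1. $\mathbf A$ is an $s$-restricted isometry for an integer $s\ge\frac1{128}\sqrt{m_*/\ln n}$.
2. $\|\mathbf A^T\mathbf A\|_F^2\le258\,n^2/\min\{n,m_*\}$.

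## 3 Sparse Approximation Framework

Both lower bounds use the quantity
$$\operatorname{tail}_s(A)=\min\big\{\|A-S\|_F^2:\ \text{every row of $S$ is $s$-sparse}\big\}.$$
It is the squared mass left after the $s$ largest entries of each row are deleted.

Let $A$ be an $s$-restricted isometry with $m\le n/2$. Its columns give $\|A\|_F^2\ge3n/4$. Any $s$ entries of one row have squared mass at most $5/4$, as one sees by applying $A$ to the vector formed by those entries. Therefore
$$\operatorname{tail}_s(A)\ge\|A\|_F^2-\tfrac54m\ge\max\Big\{\frac n8,\ \frac{\|A\|_F^2}{6}\Big\}. \tag{3}$$
It remains to show that a cheap circuit has a small tail. We do this in two ways.

**Bounds using the determinant.** We turn (1) into a stochastic system. The input is Gaussian, a little process noise enters every gate, and every state is observed through heavy noise. Since $\det R=1$, only a few directions of the state are strongly amplified, and outside them these changes have little effect. We also observe the input and the output, which caps the effect of the exceptional directions. The conditional covariance of the state then has a sparse, well-conditioned inverse. Hence it is nearly sparse, and its output-input block approximates $A/2$.

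**Bounds using the sensitivity.** We truncate the linear form held by each node at about $\log s$ different sparsity levels and add the results. This operation is additive up to an error which does not grow with $s$. The errors made at the gates must account for a total discrepancy of order $\operatorname{tail}_s(A)\log s$.

## 4 Main Results

**Definition 4.1 (Constants $r(A)$ and $\|A\|_{(s)}$).** For $A\neq0$, let
$$r(A)=\frac{\|A\|_F^4}{\|A^TA\|_F^2},\qquad \|A\|_{(s)}=\max\{\|Ax\|:\ \|x\|=1,\ x\text{ is $s$-sparse}\}.$$

**Remark 4.1 (Interpretation of constants).** The number $r(A)$ is an effective rank. It satisfies
$$\|A\|_F^2/\|A\|^2\le r(A)\le\operatorname{rank}A ,$$
with equality when the nonzero singular values coincide. The number $\|A\|_{(s)}$ is at most $\sqrt{5/4}$ for an $s$-restricted isometry, although $\|A\|$ is at least of order $\sqrt{n/m}$.

**Theorem 4.1 (Bound using the determinant).** Let $\mathcal C$ satisfy Assumption 2.2 and compute a nonzero $m\times n$ matrix $A$, with $m\le n$ and $\|A\|_F^2\ge r(A)/4$. For every $\gamma\in(0,1/2]$ there is a matrix $S$ with $\|A-S\|_F\le\gamma\|A\|_F$ which has at most
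$$\exp\exp\Big(\frac{6300\,L(\mathcal C)}{\gamma^4\,r(A)}\Big) \tag{4}$$
nonzero entries in each row and each column.

The condition on $\|A\|_F$ fixes the scale. Some such condition is necessary, since every circuit computes a small multiple of its matrix with bounded coefficients. If $L(\mathcal C)=O(n)$ and $r(A)=\Omega(n)$, then (4) does not depend on $n$ or on the depth.

**Theorem 4.2 (Bound using the sensitivity).** Let $\mathcal C$ be any linear circuit, computing an $m\times n$ matrix $A$. For every integer $3\le s\le n$,
$$\operatorname{tail}_s(A)\,\log_2(s/3)\le12\,\|A\|_{(s)}\operatorname{sens}(\mathcal C). \tag{5}$$

The presence of $\|A\|_{(s)}$ in place of $\|A\|$ makes (5) useful when $m\ll n$. Combining the two theorems with (3) gives the following.

**Corollary 4.1 (Restricted isometries).** Let $A$ be an $m\times n$ $s$-restricted isometry with $m\le n/2$ and $s\ge3$. Then $r(A)\ge0.3s$. Every circuit $\mathcal C$ for $A$ satisfies
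$$\operatorname{sens}(\mathcal C)\ge\frac n{108}\log_2(s/3).$$
Under Assumption 2.2 it also satisfies
$$L(\mathcal C)\ge c\,r(A)\ln\ln s .$$

**Theorem 4.3 (JL transforms).** Under Assumption 2.1, with probability at least $0.98$ the following hold for every circuit $\mathcal C$ which computes $\mathbf A$.

1. Under Assumption 2.2, $L(\mathcal C)\ge c\min\{n,m_*\}\ln\ln n$.
2. If $m_*\ge\ln^2n$, then $\operatorname{sens}(\mathcal C)\ge c\,n\ln m_*$. In particular, under Assumption 2.3, $L(\mathcal C)\ge c\,n\ln m_*/K$.

JL transforms with $m\le n/2$ exist when $m_*$ is a small constant times $n$. Thus the answer to Problem 2.1 is negative under either Assumption 2.2 or Assumption 2.3. This remains true for the expected size, and for failure probabilities as large as $\delta=n^{-3}$.

**Theorem 4.4 (Matching construction).** Let $\varepsilon\le1/8$, $\delta\le n^{-3}$, $n\ge n_0$ and $m_*\le n^{1/7}$. There is an $(\varepsilon,\delta)$-JL transform with $O(m_*)$ rows whose circuits satisfy Assumption 2.2, have size $\Theta(n\ln m_*)$, and have expected sensitivity $O(n\ln m_*)$.

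By Markov's inequality, these circuits satisfy Assumption 2.3 with an absolute constant $K$, with probability $0.99$. So for $\ln^2n\le m_*\le n^{1/7}$, the optimal running time under bounded average sensitivity is $\Theta(n\log m_*)$.

**Corollary 4.2 (Normalized Fourier transforms).** Let $n\ge n_0$, and let $U$ be an $n\times n$ orthogonal matrix with entries of modulus at most $\sqrt{2/n}$.

1. A circuit which satisfies Assumption 2.2 and computes some $A$ with $\|A-U\|\le1/4$ has size at least $c\,n\ln\ln n$.
2. Every circuit for $U$ has sensitivity at least $c\,n\ln n$.

This covers the normalized Walsh–Hadamard matrix and the real form of the unitary Fourier matrix. For an in-place algorithm made of rotations and scalings, with intermediate condition numbers at most $K$, every wire has $\kappa_e\le K$. Hence the second part recovers the bound of [2].

**Remark 4.2 (Range of the first bound).** The first part of Theorem 4.3 is superlinear only when $m_*\gg n/\ln\ln n$. For much smaller outputs, Assumption 2.2 itself becomes weak. Consider a circuit of depth $h$ with coefficients bounded by $M\ge2$. Dividing each node at depth $j$ by $M^j$ bounds all coefficients by one, and the outputs are restored with $O(mh\log M)$ further gates. For $m\le n/\ln^2n$, the assumption therefore does not restrict logarithmic-depth circuits with polynomially large coefficients.

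## 5 Example

Let $m$ be a large power of two, let $H$ be the normalized $m\times m$ Walsh–Hadamard matrix, and take
$$A=[\,I\ \ H\,],\qquad n=2m .$$
The columns are unit vectors with inner products of modulus at most $m^{-1/2}$. By Gershgorin's theorem, $A$ is an $s$-restricted isometry for $s=\lfloor\sqrt m/4\rfloor$. Since $AA^T=2I$, we have $r(A)=m$.

Every minor of $A$ has modulus at most one, so determinant growth gives no superlinear bound. Corollary 4.1 gives $\Omega(m\log\log m)$ for bounded coefficients. The constant is small, and the statement is of asymptotic interest only.

The butterfly circuit for $H$ has $2m\log_2m$ wires, each with $\kappa_e=1/\sqrt2$. The final additions use $2m$ wires with $\kappa_e=1$. The total sensitivity is $\sqrt2\,m\log_2m+2m$, which Corollary 4.1 shows to be optimal up to a constant.

The example also shows why some assumption on the circuit is made. A superlinear size bound for all circuits computing $A$ would give one for the Walsh–Hadamard transform with arbitrary coefficients. To our knowledge, that problem is open.

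## 6 Conclusion

We have ruled out linear-time JL transforms and restricted isometries for circuits with bounded coefficients, and for circuits with bounded average sensitivity. In the second model the bound $n\log m_*$ is tight over a polynomial range of $m_*$. In the first model, the correct order and the case $m_*=O(n/\log\log n)$ remain open.

## A Additional details: sensitivity and the matching construction

### A.1 Computing the sensitivity

Let $F_u\in\mathbb R^n$ be row $u$ of $R^{-1}E$, so that $z_u=\langle F_u,x\rangle$. Let $G_v\in\mathbb R^m$ be column $v$ of $PR^{-1}$. It is the change in the output caused by adding one to node $v$. For a wire $e:u\to v$, differentiating (2) gives $\partial A/\partial c_e=G_vF_u^T$. Hence
$$\kappa_e=|c_e|\,\|F_u\|\,\|G_v\|. \tag{6}$$

### A.2 Proof of Theorem 4.4

We use two published results, valid for $\varepsilon',\delta'\in(0,1/2)$.

- A matrix with $m\ge C\varepsilon'^{-2}\ln(1/\delta')$ rows and independent uniform entries $\pm m^{-1/2}$ is an $(\varepsilon',\delta')$-JL transform [21].
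- Suppose $\Phi$ preserves the squared norms of all $k$-sparse vectors up to $1\pm\varepsilon'/4$, where $k\ge C\ln(1/\delta')$. If $D$ is a diagonal matrix of independent uniform signs, then $\Phi D$ is an $(\varepsilon',\delta')$-JL transform [16, Theorem 3.1].

**The transform.** Let $b$ be a power of two with $C_1m_*^3\le b<2C_1m_*^3$, where $C_1$ is a large absolute constant. For $n\ge n_0$ we have $b\le n$. Pad the input with zeros to a length $n'<2n$ which is a power of two. Put
$$\Phi=[\,D_1H\ \cdots\ D_{n'/b}H\,],\qquad \mathbf A=\Psi\Phi D_0 .$$
Here $H$ is the normalized $b\times b$ Walsh–Hadamard matrix, the $D_i$ are diagonal random sign matrices, and $\Psi$ is an $m\times b$ matrix with entries $\pm m^{-1/2}$. All signs are independent. We choose $m=O(m_*)$ so that $\Psi$ is an $(\varepsilon/3,\delta/3)$-JL transform.

Columns of $\Phi$ in the same block are orthonormal. The inner product of two columns in different blocks is an average of $b$ independent signs. Let $k=\lceil C\ln(3/\delta)\rceil$ and $\mu=\varepsilon/(12k)$. By Hoeffding's inequality, all these inner products have modulus at most $\mu$, except with probability
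$$4n^2e^{-b\mu^2/2}\le\delta/3 .$$
The last inequality uses $\delta\le n^{-3}$ and $b\ge C_1\varepsilon^{-2}\ln^3(1/\delta)$.

On this event, Gershgorin's theorem shows that $\Phi$ has distortion at most $\varepsilon/12$ on $k$-sparse vectors. Then $\Phi D_0$ is an $(\varepsilon/3,\delta/3)$-JL transform. It follows that $\mathbf A$ is an $(\varepsilon,\delta)$-JL transform.

**The circuit.** There are three stages, all with coefficients in $[-1,1]$. In the first two, $G_v=\Psi w$ for a unit vector $w$ independent of $\Psi$, so $\mathbf E\|G_v\|\le1$.

1. The signs and butterflies use $\Theta(n\log b)$ gates, and $\|F_u\|\le1$ on every wire. By (6), they contribute $O(n\log b)$ to the expected sensitivity.
2. The blocks are added along a balanced binary tree. Level $j\ge0$ has $n'/2^j$ wires, with $\|F_u\|\le2^{j/2}$. This stage has size and expected sensitivity $O(n)$.
3. Each coordinate of the product with $\Psi$ is accumulated by a chain of $b$ gates. Here $\|G_v\|=1$ and $|c_e|\|F_u\|\le\sqrt{b/m}\,\|\Phi\|=\sqrt{n'/m}$. The size is $mb=O(n)$, and the sensitivity is $O(b\sqrt{nm})=O(\sqrt{nm_*^7})=O(n)$.

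Since $\log b=\Theta(\log m_*)$, the theorem follows. ∎

## B Proofs

We begin with four lemmas for Theorem 4.1.

**Lemma B.1.** Let a circuit of size $L$ satisfy Assumption 2.2 and have $m\le n$ outputs. The same matrix is computed by a circuit with $N\le5L$ nodes which satisfies Assumption 2.2, whose outputs are distinct gates, and in which every node has at most two outgoing wires.

*Proof.* Add a new copy gate for each output. There are now at most $2L$ nodes and $3L$ wires. For each node with $f$ outgoing wires, insert a chain of $f$ copies of that node, and let its $i$th wire start from the $i$th copy. This adds at most $3L$ nodes. ∎

In Lemmas B.2–B.4 the circuit has this form. The absolute row and column sums of $W$ are at most two, so $\|R\|\le3$. Each row and column of $R$ has at most three nonzero entries.

Fix real numbers $0<k\le N$ and $\tau\ge1$, and put
$$\beta=3^{N/k},\qquad \alpha=\tfrac12\sqrt{k/N},\qquad \nu^2=\alpha/\beta^2,\qquad \eta^2=\alpha/\beta^4 .$$

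Call a matrix *$(k,a)$-small* if at most $k$ of its singular values exceed $a$. By the min-max principle, this property is preserved under multiplication by matrices of norm at most one. It passes from $Y$ to $X$ when $0\preceq X\preceq Y$. The sum of a $(k,a)$-small matrix and a $(k',a')$-small matrix is $(k+k',a+a')$-small.

**Lemma B.2.** The matrix $R^{-1}$ is $(k,\beta)$-small.

*Proof.* The singular values of $R$ are at most $3$ and have product one. If more than $k$ of them were below $1/\beta$, their product would be less than $\beta^{-k}3^N=1$. ∎

Define the diagonal matrix $V=EE^T+\nu^2(I-EE^T)$, and let
$$\Sigma_*=R^{-1}EE^TR^{-T},\qquad \Sigma_0=R^{-1}VR^{-T},\qquad \Sigma_1=(\Sigma_0^{-1}+\eta^2I)^{-1}.$$
For a standard Gaussian input, $\Sigma_*$ is the covariance of the state. The matrix $\Sigma_0$ includes noise of variance $\nu^2$ at each gate. The matrix $\Sigma_1$ is the conditional covariance after $\eta z$ is observed in standard Gaussian noise. Finally, let
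$$J=\begin{bmatrix}E^T\\ P/\tau\end{bmatrix},\qquad Y_*=J\Sigma_*J^T,\qquad Y_1=J\Sigma_1J^T,\qquad h(Y)=I-(I+Y)^{-1}.$$
Inputs and outputs are distinct nodes, so $J^TJ$ is diagonal, $\|J\|\le1$ and $n+m\le N$.

**Lemma B.3.** $\|h(Y_1)-h(Y_*)\|_F\le\sqrt{3k}$.

*Proof.* We have $0\preceq\Sigma_0-\Sigma_*\preceq\nu^2R^{-1}R^{-T}$. By Lemma B.2 and $\nu^2\beta^2=\alpha$, this difference is $(k,\alpha)$-small.

Since $\Sigma_0\preceq R^{-1}R^{-T}$, at most $k$ eigenvalues $\lambda$ of $\Sigma_0$ exceed $\beta^2$. The corresponding eigenvalues of $\Sigma_0-\Sigma_1$ are $\eta^2\lambda^2/(1+\eta^2\lambda)\le\eta^2\lambda^2$. As $\eta^2\beta^4=\alpha$, this difference is also $(k,\alpha)$-small.

Consequently,
$$h(Y_1)-h(Y_*)=(I+Y_*)^{-1}J(\Sigma_1-\Sigma_*)J^T(I+Y_1)^{-1}$$
is $(2k,2\alpha)$-small. Its norm is at most one, because $h(Y_1)$ and $h(Y_*)$ both lie between $0$ and $I$. Its squared Frobenius norm is therefore at most $2k+4\alpha^2N=3k$. ∎

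**Lemma B.4.** There is a symmetric $N\times N$ matrix $Z$, with at most $\exp(\beta^{14})$ nonzero entries per row, such that
$$\|h(Y_1)-JZJ^T\|_F\le\tfrac12\sqrt k .$$

*Proof.* By the Woodbury identity, $h(Y_1)=JQ^{-1}J^T$, where
$$Q=\Sigma_1^{-1}+J^TJ=R^TV^{-1}R+\eta^2I+J^TJ .$$
Each row of $Q$ has at most nine nonzero entries, one of which is on the diagonal. Moreover, $\eta^2I\preceq Q\preceq\omega I$ with $\omega=11/\nu^2$. Set
$$Z=\frac1\omega\sum_{j=0}^{d-1}\Big(I-\frac Q\omega\Big)^j,\qquad d=\Big\lceil\frac{11\beta^6}{\alpha^2}\ln\frac{\beta^4}{\alpha^2}\Big\rceil .$$
Then
$$\|Q^{-1}-Z\|=\|Q^{-1}(I-Q/\omega)^d\|\le\eta^{-2}e^{-d\eta^2/\omega}\le\alpha .$$
The Frobenius error is thus at most $\alpha\sqrt N=\frac12\sqrt k$.

Each row of $Z$ has at most $9^d$ nonzero entries. Since $\beta\ge3$ and $\alpha^{-2}=4\log_3\beta\le4\beta$, we get
$$d\le44\beta^7\ln(4\beta^5)+1\le45\beta^9\le\beta^{13}.$$
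Hence $9^d\le\exp(\beta^{14})$. ∎

**Proof of Theorem 4.1.** Apply Lemma B.1, write $r=r(A)$, and choose
$$k=\frac{\gamma^4r}{81},\qquad \tau=\frac{\|A\|_F}{\gamma\sqrt r}.$$
Then $k\le N$. Also $\tau\ge1$, because $\|A\|_F^2\ge r/4$ and $\gamma\le1/2$.

The input nodes hold $x$, so $E^TR^{-1}E=I$. Thus $Y_*=XX^T$ with $X=\begin{bmatrix}I\\ A/\tau\end{bmatrix}$, and $h(Y_*)=X(I+X^TX)^{-1}X^T$. Multiplying the lower left block of $h(Y_*)$ by $2\tau$ gives
$$A_\tau=A\Big(I+\frac{A^TA}{2\tau^2}\Big)^{-1}.$$
Let $\sigma_i$ be the singular values of $A$. Using $(2\tau^2+\sigma_i^2)^2\ge8\tau^2\sigma_i^2$, we obtain
$$\|A-A_\tau\|_F^2=\sum_i\frac{\sigma_i^6}{(2\tau^2+\sigma_i^2)^2}\le\frac{\|A^TA\|_F^2}{8\tau^2}=\frac{\gamma^2}8\|A\|_F^2 .$$

Multiplying the lower left block of $JZJ^T$ by $2\tau$ gives $S=2PZE$. By Lemmas B.3 and B.4,
$$\|A_\tau-S\|_F\le2\tau\big(\sqrt3+\tfrac12\big)\sqrt k\le\tfrac92\tau\sqrt k=\tfrac\gamma2\|A\|_F .$$
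Together these give $\|A-S\|_F\le\gamma\|A\|_F$.

Finally, $S$ is a submatrix of $2Z$, and
$$\ln\beta^{14}=\frac{14N\ln3}{k}\le\frac{6300\,L(\mathcal C)}{\gamma^4r}.$$
This proves (4). ∎

We turn to Theorem 4.2. For $f\in\mathbb R^n$, let $f_i^*$ be the $i$th largest modulus of its entries. Let $T_if$ keep the $i$ entries of largest modulus and set the others to zero, with ties broken by index. Put
$$q=\lfloor\log_2(s/3)\rfloor+1,\qquad \Omega(f)=\sum_{j=0}^{q-1}T_{2^j}f .$$
Then $\Omega(\lambda f)=\lambda\Omega(f)$ for every real $\lambda$, and $\Omega(f)=qf$ when $f$ is a coordinate vector.

**Lemma B.5.** For $f,g\in\mathbb R^n$, the vector $\Omega(f+g)-\Omega(f)-\Omega(g)$ is $s$-sparse and has norm at most $12(\|f\|+\|g\|)$.

*Proof.* The vector equals $\sum_{j<q}w_j$, where
$$w_j=T_{2^j}(f+g)-T_{2^j}f-T_{2^j}g .$$
Each $w_j$ is $3\cdot2^j$-sparse. The index sets kept by the truncations of a fixed vector are nested. So all the $w_j$ are supported in one set of size at most $3\cdot2^{q-1}\le s$.

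We can also write
$$w_j=(f-T_{2^j}f)+(g-T_{2^j}g)-\big(f+g-T_{2^j}(f+g)\big).$$
Hence every entry of $w_j$ has modulus at most $b_j=f^*_{2^j}+g^*_{2^j}+(f+g)^*_{2^j}$. It follows that
$$|\langle w_i,w_j\rangle|\le3\cdot2^{\min\{i,j\}}b_ib_j=3\cdot2^{-|i-j|/2}\,(2^{i/2}b_i)(2^{j/2}b_j).$$
Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, we get
$$\Big\|\sum_jw_j\Big\|^2\le18\sum_j2^jb_j^2 .$$
For $j\ge1$, monotonicity gives $2^j(f^*_{2^j})^2\le2\sum_{2^{j-1}<i\le2^j}(f_i^*)^2$. So $\sum_j2^j(f^*_{2^j})^2\le2\|f\|^2$, and the same holds for $g$ and $f+g$. By the triangle inequality,
$$\sum_j2^jb_j^2\le8(\|f\|+\|g\|)^2 .$$
The lemma follows, since $18\cdot8=12^2$. ∎

**Proof of Theorem 4.2.** Let $F=R^{-1}E$, and apply $\Omega$ to matrices row by row. For a gate $v$, define
$$\Delta_v=\Omega(F_v)-\sum_{e:\,u\to v}c_e\,\Omega(F_u),$$
and put $\Delta_v=0$ for an input. By homogeneity and Lemma B.5, $\Delta_v$ is $s$-sparse and
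$$\|\Delta_v\|\le12\sum_{e:\,u\to v}|c_e|\,\|F_u\| . \tag{7}$$
Let $\Delta$ be the matrix with rows $\Delta_v$. The definitions say that $R\,\Omega(F)=qE+\Delta$. Multiplying by $PR^{-1}$, and using that $P$ selects rows, gives
$$\Omega(A)=qA+\sum_vG_v\Delta_v^T .$$

Take the Frobenius inner product with $A$. Each of the $q$ truncations keeps at most $s$ entries per row, so
$$\langle A,\Omega(A)\rangle\le q\big(\|A\|_F^2-\operatorname{tail}_s(A)\big).$$
Therefore, by (6) and (7),
$$q\operatorname{tail}_s(A)\le-\sum_vG_v^TA\Delta_v\le\|A\|_{(s)}\sum_v\|G_v\|\,\|\Delta_v\|\le12\,\|A\|_{(s)}\operatorname{sens}(\mathcal C).$$
As $q\ge\log_2(s/3)$, this proves (5). ∎

**Proof of Corollary 4.1.** The matrix $A$ has no nonzero $s$-sparse vector in its kernel, so $s\le m$. Splitting the columns into groups of size at most $s$ gives $\|A\|^2\le\frac54\lceil n/s\rceil\le\frac{5n}{2s}$. Thus
$$r(A)\ge\|A\|_F^2/\|A\|^2\ge0.3s .$$

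The sensitivity bound follows from (3) and (5), because $8\cdot12\sqrt{5/4}<108$.

For the size bound, note that $\|A\|_F^2\ge3n/4\ge r(A)$. Apply Theorem 4.1 with $\gamma=2/5$. Since $\gamma^2<1/6$, inequality (3) forces the number (4) to exceed $s$. Taking logarithms twice completes the proof. ∎

**Proof of Lemma 2.1.** Write $M=\mathbf A^T\mathbf A-I$.

*Part 1.* Let $\Lambda=\ln(1/\delta)/\ln n\ge3$ and $p=\max\{1,\lfloor\Lambda/4\rfloor\}$. For every set of $\min\{2p,n\}$ coordinates, choose a $1/4$-net of its unit sphere with at most $9^{2p}$ points. The JL inequality holds at all these points, except with probability
$$(9n)^{2p}\delta\le81/n\le0.01 .$$
The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on a $1/4$-net. So, on this event, every principal submatrix of $M$ of order at most $2p$ has norm at most $2\varepsilon$.

Let $l=\lfloor1/(8\varepsilon)\rfloor$ and $s=pl$. Split an $s$-sparse vector $x$ into $l$ vectors $x_i$ which are $p$-sparse and have disjoint supports. Then
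$$|x^TMx|\le2\varepsilon\Big(\sum_i\|x_i\|\Big)^2\le2\varepsilon l\|x\|^2\le\tfrac14\|x\|^2 .$$
Moreover,
$$s\ge\frac\Lambda8\cdot\frac1{16\varepsilon}\ge\frac{\sqrt\Lambda}{128\,\varepsilon}=\frac1{128}\sqrt{m_*/\ln n}.$$

*Part 2.* Let $g$ be a standard Gaussian vector independent of $\mathbf A$. By Fubini's theorem and Markov's inequality, with probability at least $0.99$ over $\mathbf A$,
$$\mathbf P_g\big(|g^TMg|>\varepsilon\|g\|^2\big)\le100\delta .$$
Fix such a realization and put $\ell=\min\{n,\ln(1/\delta)\}$. Since $\mathbf P(\|g\|^2>4n)\le e^{-n/2}$,
$$\mathbf P_g\big(|g^TMg|>4\varepsilon n\big)\le101e^{-\ell/2}. \tag{8}$$

Let $g'$ be an independent copy of $g$. The vectors $\xi=(g-g')/\sqrt2$ and $\zeta=(g+g')/\sqrt2$ are independent and standard Gaussian, and
$$g^TMg-g'^TMg'=2\xi^TM\zeta .$$
We have $\mathbf E\|M\zeta\|^2=\|M\|_F^2$ and $\mathbf E\|M\zeta\|^4\le3\|M\|_F^4$. By the Paley–Zygmund inequality, $\|M\zeta\|^2\ge\|M\|_F^2/2$ with probability at least $1/12$. Given $\zeta$, the variable $\xi^TM\zeta$ is Gaussian with variance $\|M\zeta\|^2$. Hence, for $t=\sqrt\ell/2$ and $n\ge n_0$,
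$$\mathbf P_g\Big(|g^TMg|\ge\frac{t\|M\|_F}{\sqrt2}\Big)\ge\frac1{24}\,\mathbf P(|\xi_1|\ge t)\ge\frac{e^{-\ell/4}}{24}.$$
Since $\ell\ge3\ln n$, this exceeds the right-hand side of (8). Therefore $t\|M\|_F/\sqrt2\le4\varepsilon n$, that is, $\|M\|_F^2\le128\varepsilon^2n^2/\ell$. Using $\ell/\varepsilon^2\ge\min\{n,m_*\}$, we conclude that
$$\|\mathbf A^T\mathbf A\|_F^2\le2n+2\|M\|_F^2\le\frac{258\,n^2}{\min\{n,m_*\}}.\qquad∎$$

**Proof of Theorem 4.3.** Work on the event of Lemma 2.1. There $\|\mathbf A\|_F^2\ge3n/4$, so $r(\mathbf A)\ge\min\{n,m_*\}/500$.

If $m_*\ge\ln^2n$, then $s\ge m_*^{1/4}/128$. For $n\ge n_0$ this gives $\log_2(s/3)\ge c\ln m_*$, and part 2 follows from Corollary 4.1.

For part 1, suppose first that $m_*\ge\sqrt n$. Then $s\ge n^{1/8}/128$, so $\ln\ln s\ge\frac12\ln\ln n$, and Corollary 4.1 gives the claim. If $m_*<\sqrt n$, then $L(\mathcal C)\ge n\ge m_*\ln\ln n$. ∎

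**Proof of Corollary 4.2.** The bound on the entries of $U$ gives $\operatorname{tail}_t(U)\ge n-2t$ for every $t$.

For part 1, the singular values of $A$ lie in $[3/4,5/4]$. Hence $r(A)\ge9n/25$ and $\|A\|_F^2\ge r(A)/4$. Theorem 4.1 with $\gamma=2/5$ gives a matrix $S$ with
$$\|U-S\|_F\le\tfrac14\sqrt n+\tfrac25\cdot\tfrac54\sqrt n=\tfrac34\sqrt n .$$
So the number (4) is at least $7n/32$, which yields $L(\mathcal C)\ge c\,n\ln\ln n$.

For part 2, apply Theorem 4.2 with $s=\lfloor n/4\rfloor$, for which $\operatorname{tail}_s(U)\ge n/2$ and $\|U\|_{(s)}=1$. ∎
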